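\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\de{\mathrm{d}} \def\ii{\mathrm{i}} \def\eps{\varepsilon}
\def\sM{\mathsf{M}} \def\sQ{\mathsf{Q}} \def\sT{\mathsf{T}}
\def\cL{\mathcal{L}} \def\cR{\mathcal{R}} \def\cT{\mathcal{T}}
\def\ba{{\bm a}} \def\bb{{\bm b}} \def\be{{\bm e}} \def\bg{{\bm g}}
\def\bu{{\bm u}} \def\bv{{\bm v}} \def\bw{{\bm w}} \def\bx{{\bm x}}
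\def\bz{{\bm z}} \def\bze{{\bm\zeta}}
\def\bA{{\bm A}} \def\bB{{\bm B}} \def\bE{{\bm E}} \def\bF{{\bm F}}
\def\bG{{\bm G}} \def\bI{\mathbf{I}} \def\bM{{\bm M}} \def\bP{{\bm P}}
\def\bW{{\bm W}} \def\bX{{\bm X}} \def\bZ{{\bm Z}}

\title{Learning single-index models via complex coordinates:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joshi, Koubbi, Misiakiewicz and Srebro showed that the cost of learning a single-index model with rotation-invariant inputs is determined by the norms of its Gegenbauer coefficients. We give a short proof based on one fact: \emph{holomorphic polynomials are harmonic}. It reduces their low-degree lower bound to a geometric series and a one-dimensional integral, with no use of hypercontractivity, and extends the bound to degrees linear in the dimension. The same fact turns each sample into a rank-one unbiased estimate of a rank-one tensor. All the matching sample and runtime rates then follow from second moments, without harmonic tensors, matrix concentration inequalities or martingales.
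\end{abstract}

\tableofcontents

\section{Introduction}

In a single-index model (SIM), a label $y$ sees the direction of an input $\bx\in\R^d$ only through its inner product with a hidden unit vector $\bw_*$. Recovering $\bw_*$ is a standard test case for gaps between statistics and computation. For Gaussian inputs, Damian et al.~\cite{DPLB24} identified the number of samples needed by efficient algorithms in terms of a Hermite expansion.

Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS25} treated all spherically symmetric inputs. Let $\lambda_\ell$ be the norm of the component of the likelihood ratio in the space of degree-$\ell$ spherical harmonics, and let $n_\ell$ be the dimension of that space. Their general lower bound \cite[Theorem 1]{JKMS25} shows that
\begin{equation}\label{eq:MQ}
\sM_\star=\inf_{\ell\ge1}\frac{\sqrt{n_\ell}}{\lambda_\ell^2}
\qquad\text{and}\qquad
\sQ_\star=\inf_{\ell\ge1}\frac{n_\ell}{\lambda_\ell^2}
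\end{equation}
bound from below the sample size of low-degree polynomial (LDP) tests, up to logarithms, and the cost of statistical query (SQ) algorithms. They match these bounds degree by degree \cite[Table 1]{JKMS25}.

Their LDP proof expands over tuples of degrees, applies H\"older's inequality and Beckner's hypercontractivity theorem \cite{Bec92}, and sums the high degrees using lower estimates on $n_\ell$. Their upper bounds need a calculus of traceless tensors, decoupling, a sharp matrix concentration inequality of the type in \cite{BvH24}, and a martingale analysis of stochastic gradient descent. This raises a question:
\begin{quote}
\emph{How much of this machinery does the characterization require?}
\end{quote}
We show that it can all be avoided by pairing real coordinates into complex ones.

\subsection{Summary of main results}

\paragraph*{Lower bounds.}
The polynomial $(z_1+\ii z_2)^\ell$ is harmonic, and its conditional mean given $z_1$ is the Gegenbauer polynomial of degree $\ell$. The Gegenbauer series of the model is therefore dominated by a \emph{geometric} series in the single variable $|z_1+\ii z_2|$. We sum this series first and integrate once. This proves \cite[Theorem 1]{JKMS25} at full strength, including its trade-off between degree and sample size (Theorem~\ref{thm:lower}). When $\sM_\star=O(d^{p/2})$, the admissible degrees grow from $O(d^{2/(p+4)})$ to $d/4-2$.

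\paragraph*{Matching algorithms.}
For $\bze=(z_1+\ii z_2,z_3+\ii z_4,\dots)$, the tensor $\bze^{\otimes\ell}$ has harmonic entries, so there are no traces to subtract. It also has rank one. A determinant is affine along rank-one directions, so second moments control the characteristic polynomial of the unfolded empirical tensor. This gives the optimal sample size with no logarithmic loss. Theorem~\ref{thm:upper} recovers or improves every rate of \cite[Table 1]{JKMS25}; see Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|c|c|}
\hline
Degree & Estimator & Samples $m$ & Runtime $\sT$\\ \hline
$\ell=1$ & empirical mean & $d/\lambda_1^2$ & $md$\\
$\ell=1$ & boosted mean & $d\vee(\sqrt d/\lambda_1^2)$ & $md$\\
$\ell\ge2$ & unfolding & $d^{\ell/2}/\lambda_\ell^2$ & $m\,d^{\lceil\ell/2\rceil}\log d$\\
$\ell\ge3$ & online power iteration & $d^{\ell-1}/\lambda_\ell^2$ & $md$\\ \hline
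\end{tabular}
\caption{Rates at fixed confidence, up to constants depending on the degrees used and on $\kappa_\ell$ in Assumption~\ref{ass:T}. As in \cite{JKMS25}, the second row needs the condition in Remark~\ref{rem:boost}.}
\label{tab}
\end{table}

The lower-bound theorem is reproved in full. For the upper bounds we reprove the rates, with different estimators. We do not recover the finer dependence on the failure probability and on $\kappa_\ell$ that \cite{JKMS25} states for its own estimators; see Remark~\ref{rem:scope}.

Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:results} states the theorems and algorithms. The appendices contain the complete proofs. Theorem~\ref{thm:lower} needs only Lemma~\ref{lem:laplace} and Appendix~\ref{app:lower}.

\subsection{Related work}

Latourelle-Vigeant and Misiakiewicz \cite{LM26} extend \cite{JKMS25} to multi-index models, with the rates in the third row of Table~\ref{tab}. Their tools again include traceless tensors, hypercontractivity and matrix concentration. Damian, Lee and Bruna \cite{DLB25} treat the Gaussian case with a U-statistic of Hermite tensors.

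Several ingredients of our proof are known. Lemma~\ref{lem:laplace} is Laplace's classical integral formula. Grading the likelihood ratio by the number of samples involved, and expressing its norm through moments of a pairwise correlation, follows Brennan et al.~\cite{BBHLS21}; see also the coordinate degree of \cite{Hop18,Kun24}. The SQ proof was already elementary, and ours condenses the second-moment argument of \cite{JMS24,JKMS25}.

Unfolding and power iteration were analyzed for tensor PCA in \cite{MR14}. Power iteration on geometrically shrinking batches is the boosting step of \cite{DPLB24,JKMS25}; we also run it from a random start. Orthogonality of complex monomials was used for learning polynomials in \cite{APVZ14}. The benefit of a non-symmetric matrix built from split data appears in \cite{CCF21,BCN23}. Locating eigenvalues through second moments of the characteristic polynomial is the method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22}, building on \cite{BZ20}, and Han \cite{Han24} applies it to spiked matrices. These works concern noise with independent entries. We pass to independent rank-one summands using the multi-affinity of the determinant, familiar from \cite{MSS15}.

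\section{Setting and definitions}\label{sec:setting}

Let $d\ge3$, and let $\tau_d$ be the uniform law on $\S^{d-1}$. We write an input as $\bx=r\bz$ with $\bz\in\S^{d-1}$.

\begin{definition}[Spherical SIMs]
The class $\mathfrak L_d$ consists of the laws $\nu_d$ of triples $(Y,R,Z)$ such that $Z$ is distributed as one coordinate of $\bz\sim\tau_d$, and $\nu_d$ has a square-integrable density with respect to the product of the laws of $(Y,R)$ and $Z$. Under $\P_\bw$, for $\bw\in\S^{d-1}$, we draw $\bz\sim\tau_d$ and then $(y,r)\sim\nu_d(\,\cdot\mid Z=\ip\bw\bz)$. Under the null $\P_0$, the pair $(y,r)$ and the direction $\bz$ keep their laws but are independent.
\end{definition}

We write $\E_{\P_\bw}$ and $\E_{\P_0}$ for the corresponding expectations, and $\E_\bw$ for the average over $\bw\sim\tau_d$.

\paragraph*{Harmonic decomposition.}
Let $V_\ell$ be the space of restrictions to the sphere of homogeneous harmonic polynomials of degree $\ell$, with complex coefficients allowed. Counting monomials gives
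$n_\ell:=\dim V_\ell\le\binom{d+\ell-1}{\ell}\le d^\ell$.
Let $Q_0,Q_1,\dots$ be the orthonormal polynomials of $Z$, with positive leading coefficients. We use the following textbook facts \cite[Chapter 1]{DX13}. The space $L^2(\tau_d)$ is the orthogonal sum of the $V_\ell$, the function $Q_\ell(\ip\bw\cdot)$ lies in $V_\ell$, and the projection onto $V_\ell$ is
\begin{equation}\label{eq:proj}
(\Pi_\ell f)(\bw)=\sqrt{n_\ell}\;\E_{\bz}\big[Q_\ell(\ip\bw\bz)f(\bz)\big].
\end{equation}
Put $P_\ell=Q_\ell/\sqrt{n_\ell}$, $\xi_\ell(Y,R)=\E[Q_\ell(Z)\mid Y,R]$ and $\lambda_\ell=\|\xi_\ell\|_{L^2}\le1$. The likelihood ratio expands in $L^2(\P_0)$ as
\[
\cL_\bw:=\frac{\de\P_\bw}{\de\P_0}=1+\sum_{\ell\ge1}\xi_\ell(y,r)\,Q_\ell(\ip\bw\bz).
\]
Pairing this with $\phi\in L^2(\P_0)$ and applying \eqref{eq:proj} in the variable $\bz$ gives
\begin{equation}\label{eq:master}
\E_{\P_\bw}\phi-\E_{\P_0}\phi=\sum_{\ell\ge1}\frac1{\sqrt{n_\ell}}\,\E_{y,r}\big[\xi_\ell(y,r)\,(\Pi_\ell\phi)(y,r,\bw)\big].
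\end{equation}

\paragraph*{Models of computation.}
An algorithm in $\mathsf{SQ}(q,\tau)$ makes $q$ adaptive queries $\phi\in L^2(\P_0)$. Each answer is within $\tau\sqrt{\Var_{\P_0}\phi}$ of the true mean of $\phi$. The algorithm \emph{detects} if, for all admissible answers, it outputs $0$ under $\P_0$ and $1$ under every $\P_\bw$.

For $m$ samples, let $\cR=\E_\bw\prod_{i\le m}\cL_\bw(y_i,r_i,\bz_i)$. Let $\cR_{\le D}$ be its projection in $L^2(\P_0^{\otimes m})$ onto polynomials of degree at most $D$ in $(\bz_1,\dots,\bz_m)$, whose coefficients may be any functions of all the $(y_i,r_i)$. The \emph{low-degree conjecture} for this problem says that if $\|\cR_{\le D}\|^2=1+o(1)$ for some $D=\omega(\log d)$, then every polynomial-time test has vanishing advantage. The general conjecture of \cite{Hop18} has counterexamples \cite{Mao26}. We use the present instance only for the final sentence of Theorem~\ref{thm:lower}, as \cite{JKMS25} does.

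\begin{assumption}\label{ass:poly}
There are an integer $p\ge1$ and a constant $\Lambda\ge1$, independent of $d$, with $\sM_\star\le\Lambda d^{p/2}$.
\end{assumption}

\section{The complexity of spherical single-index models}\label{sec:results}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\nu_d\in\mathfrak L_d$, and define $\sM_\star,\sQ_\star$ by \eqref{eq:MQ}.
\begin{itemize}
\item[(i)] Every detecting algorithm in $\mathsf{SQ}(q,\tau)$ has $q/\tau^2\ge\sQ_\star$.
\item[(ii)] Under Assumption~\ref{ass:poly}, for every $m$ and every $D\le d/4-2$,
\begin{equation}\label{eq:ldp}
\|\cR_{\le D}\|^2-1\le\sum_{s=1}^D\Big(C_p\Lambda\,\frac{m\,s^{p/2-1}}{\sM_\star}\Big)^s,
\qquad C_p=4e(9p)^{p/2}.
\end{equation}
Hence, under the low-degree conjecture, detection in polynomial time requires $m=\Omega(\sM_\star(\log d)^{-p})$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For the algorithms we take $\nu_d$ as known and keep the hypothesis of \cite{JKMS25} at each degree used.

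\begin{assumption}\label{ass:T}
There is a function $\cT_\ell(y,r)$ with $\|\cT_\ell\|_{L^2}=1$, $\|\cT_\ell\|_\infty\le\kappa_\ell$ and $\beta_\ell:=\E[\cT_\ell(Y,R)Q_\ell(Z)]\ge\lambda_\ell/\kappa_\ell>0$.
\end{assumption}

Only the ratio $\sigma_\ell:=\|\cT_\ell\|_\infty/\beta_\ell$ matters, and $1\le\sigma_\ell\le\kappa_\ell^2/\lambda_\ell$. With $d'=\lfloor d/2\rfloor$, define
\[
\bze(\bz)=(z_1+\ii z_2,\ \dots,\ z_{2d'-1}+\ii z_{2d'})\in\CC^{d'}.
\]
If $d$ is odd, we first permute the coordinates at random, once for all samples, so that the omitted one is uniform. Write $\bze_i=\bze(\bz_i)$ and $\ip\ba\bb=\ba^*\bb$. Norms of matrices and tensors are Euclidean. Each estimator first computes a vector $\bv\in\CC^{d'}$, which is normalized after every update.

\paragraph*{Empirical mean.} For $\ell=1$, take
\begin{equation}\tag{$\mathsf{Mean}$}\label{alg:mean}
\bv\propto\textstyle\sum_i\cT_1(y_i,r_i)\,\bze_i .
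\end{equation}

\paragraph*{Online power iteration.} For $\ell\ge3$, apply the update
\begin{equation}\tag{$\mathsf{Power}$}\label{alg:power}
\bv\leftarrow\textstyle\sum_{i\in\text{batch}}\cT_\ell(y_i,r_i)\,\ip\bv{\bze_i}^{\ell-1}\bze_i
\end{equation}
to $O(\log d)$ fresh batches, each half as large as the previous one.

\paragraph*{Unfolding.} For $\ell\ge2$, let $\ell_1=\lfloor\ell/2\rfloor$ and $\ell_2=\lceil\ell/2\rceil$. Let $\bA$ and $\bB$ be the averages of the matrices $\cT_\ell(y_i,r_i)\,\bze_i^{\otimes\ell_1}(\bze_i^{\otimes\ell_2})^\top$ over two disjoint batches of equal size. From a uniform unit vector $\bg$, compute
\begin{equation}\tag{$\mathsf{Unfold}$}\label{alg:unfold}
(\bA\bB^*)^L\bg,\qquad L=\Theta(\log d).
\end{equation}
Reshape the result into a matrix with $d'$ rows. Let $\bv$ be one of its columns, drawn with probability proportional to its squared norm.

\paragraph*{Choice of phase.} All three estimators end in the same way. Read the vectors $e^{2\pi\ii j/J}\bv$, for $1\le j\le J$ and a constant $J$, as unit vectors in $\R^d$. Output the one, $\hat\bw$, that maximizes $\sum_i\cT_\ell(y_i,r_i)Q_\ell(\ip{\hat\bw}{\bz_i})$ over a fresh batch.

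\medskip
The runtime $\sT$ counts arithmetic operations, random draws and evaluations of $\cT_\ell$.

\begin{theorem}[Matching algorithms]\label{thm:upper}
For each $\ell\ge1$ and $\eps>0$ there is $C=C(\ell,\eps)$ such that the following holds for $d\ge C$, under Assumption~\ref{ass:T}. Given $m$ samples from $\P_{\bw_*}$, each estimator below achieves $|\ip{\hat\bw}{\bw_*}|\ge1-\eps$ with probability at least $1-\eps$:
\begin{itemize}
\item[(a)] for $\ell=1$, \eqref{alg:mean}, using $m\le C\sigma_1^2d$;
\item[(b)] for $\ell\ge3$, \eqref{alg:power} from a random start, using $m\le C\sigma_\ell^2d^{\ell-1}$;
\item[(c)] for $\ell\ge3$, \eqref{alg:power} started from \eqref{alg:mean}, using $m\le C(\sigma_1^2\sqrt d+\sigma_\ell^2d^{\ell/2})$;
\item[(d)] for $\ell\ge2$, \eqref{alg:unfold}, using $m\le C\sigma_\ell^2d^{\ell/2}$.
\end{itemize}
The runtime is at most $Cmd$ in (a)--(c), and at most $Cmd^{\lceil\ell/2\rceil}\log d$ in (d).
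\end{theorem}

The proof is in Appendices~\ref{app:online} and~\ref{app:unfold}.

\begin{remark}[Boosting]\label{rem:boost}
The improved rate at degree $1$ in \cite{JKMS25} assumes that some $\ell\ge3$ has $d^{\ell/2}/\lambda_\ell^2=O(d\vee(\sqrt d/\lambda_1^2))$. Under this condition, (c) gives the second row of Table~\ref{tab}.
\end{remark}

\begin{remark}[Confidence and constants]\label{rem:scope}
The usual median trick gives overlap $1/4$ with any probability $1-\delta$. Run the estimator $O(\log(1/\delta))$ times with $\eps=1/20$. With probability $1-\delta$, a majority of the output lines lie within angle $2/5$ of $\R\bw_*$. Return any output whose line is within angle $4/5$ of a majority. It is within angle $6/5$ of $\R\bw_*$, and $\cos(6/5)>1/4$. The comparisons cost $O(d\log^2(1/\delta))$ operations.

The factor $\log(1/\delta)$ agrees with \cite[Theorem 3]{JKMS25}. Theorems 2 and 4 there state a milder dependence, including failure probability $e^{-d^c}$ for unfolding with no extra samples, which we do not obtain. Theorems 2--4 there also display $\kappa_\ell^2$ where $\sigma_\ell^2$ yields $\kappa_\ell^4$. Our $\sigma_\ell^2\le\kappa_\ell^2/\beta_\ell^2$ agrees with the detailed unfolding bound \cite[Theorem 9]{JKMS25}. On the other hand, at fixed confidence (d) removes the logarithmic terms from their sample bounds for $\ell=2$ and for balanced unfolding.
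\end{remark}

\section{Conclusion}

Both sides of the characterization in \cite{JKMS25} follow from the holomorphic polynomials inside $V_\ell$. One complex coordinate gives the low-degree bound, and all of them together give the estimators. For odd $\ell\ge3$, the runtime in (d) still exceeds the SQ bound by a factor $\sqrt d\log d$, as in \cite{JKMS25,LM26}. Our argument leaves that gap open.

\appendix

\section{Harmonic analysis in complex coordinates}\label{app:harmonic}

A holomorphic function is harmonic in each of its complex variables. Hence every homogeneous polynomial of degree $\ell$ in $\bze(\bz)$ belongs to $V_\ell$.

\begin{lemma}[Laplace's formula]\label{lem:laplace}
For $\bz\sim\tau_d$, we have $P_\ell(z_1)=\E[(z_1+\ii z_2)^\ell\mid z_1]$.
\end{lemma}

\begin{proof}
The function $h(\bz)=(z_1+\ii z_2)^\ell$ lies in $V_\ell$, and $h(\be_1)=1$. By \eqref{eq:proj}, $\E[h(\bz)Q_k(z_1)]=\delta_{k\ell}/\sqrt{n_\ell}$. So both sides have the same coefficients in the basis $(Q_k)$.
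\end{proof}

\begin{lemma}\label{lem:cov}
For every $\bF\in(\CC^{d'})^{\otimes\ell}$, we have $n_\ell\,\E_\bz|\ip\bF{\bze(\bz)^{\otimes\ell}}|^2\le2^\ell\|\bF\|^2$.
\end{lemma}

\begin{proof}
Let $h=\ip\bF{\bze(\cdot)^{\otimes\ell}}$, and let $\bg$ be a standard Gaussian vector in $\R^d$. The entries of $\bze(\bg)$ are independent circular Gaussians of variance $2$. By Wick's formula, $\E|h(\bg)|^2$ is $2^\ell$ times the sum of the inner products of $\bF$ with its $\ell!$ index permutations, so it is at most $2^\ell\ell!\|\bF\|^2$. By homogeneity it also equals $\E\|\bg\|^{2\ell}\,\E|h(\bz)|^2$. Finally,
$\E\|\bg\|^{2\ell}=d(d+2)\cdots(d+2\ell-2)\ge\ell!\binom{d+\ell-1}\ell\ge\ell!\,n_\ell$.
\end{proof}

\section{SQ and LDP lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}(i)}

As a function of $\bw$, the $\ell$-th term of \eqref{eq:master} lies in $V_\ell$. Orthogonality and Cauchy--Schwarz in $(y,r)$ give
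\[
\E_\bw(\E_{\P_\bw}\phi-\E_{\P_0}\phi)^2\le\sum_{\ell\ge1}\frac{\lambda_\ell^2}{n_\ell}\|\Pi_\ell\phi\|^2_{L^2(\P_0)}\le\frac{\Var_{\P_0}\phi}{\sQ_\star}.
\]
Answer each query with its null mean. By Markov's inequality and a union bound, these answers are all admissible for $\P_\bw$ outside a set of $\bw$ of measure at most $q/(\tau^2\sQ_\star)$. If the algorithm detects, that set must be the whole sphere. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

\textbf{Step 1: Expanding over samples.}
Write $\cR=\sum_{S\subseteq[m]}\cR_S$, where $\cR_S=\E_\bw\prod_{i\in S}(\cL_\bw(y_i,r_i,\bz_i)-1)$. For $i\in S$, the term $\cR_S$ integrates to zero in $\bz_i$. So the terms are mutually orthogonal. Those with $|S|>D$ are also orthogonal to every function involving at most $D$ of the $\bz_i$, and hence to polynomials of degree at most $D$. By \eqref{eq:master} with $\phi=\cL_{\bw'}$,
\[
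\E_{\P_0}[(\cL_\bw-1)(\cL_{\bw'}-1)]=K(\ip\bw{\bw'}),\qquad K:=\sum_{\ell\ge1}\lambda_\ell^2P_\ell .
\]
For independent uniform $\bw,\bw'$, the overlap $\ip\bw{\bw'}$ has the law of $z_1$. Therefore
\begin{equation}\label{eq:samplewise}
\|\cR_{\le D}\|^2\le\sum_{|S|\le D}\|\cR_S\|^2=1+\sum_{s=1}^D\binom ms\E\big[K(z_1)^s\big].
\end{equation}

\noindent\textbf{Step 2: A geometric series.}
Let $\rho=|z_1+\ii z_2|$. Lemma~\ref{lem:laplace} gives $|K(z_1)|\le\E[\sum_\ell\lambda_\ell^2\rho^\ell\mid z_1]$. We have $\lambda_\ell^2\le d^{\ell/2}/\sM_\star$ by \eqref{eq:MQ}, and $\lambda_\ell^2\le1\le\Lambda d^{p/2}/\sM_\star$ by Assumption~\ref{ass:poly}. Use the first bound for $\ell<p$ and the second for $\ell\ge p$:
\[
\sum_{\ell\ge1}\lambda_\ell^2\rho^\ell
\le\frac\Lambda{\sM_\star}\Big[\sum_{\ell<p}(\sqrt d\rho)^\ell+\frac{(\sqrt d\rho)^p}{1-\rho}\Big]
\le\frac{2\Lambda}{\sM_\star}\cdot\frac{(1+\sqrt d\rho)^p}{1-\rho^2}.
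\]

\noindent\textbf{Step 3: One integral.}
The variable $\rho^2=z_1^2+z_2^2$ has density $(d/2-1)(1-t)^{d/2-2}$ on $[0,1]$. For $s\le d/4-2$ we have $(1-t)^{d/2-2-s}\le e^{-dt/4}$. Substituting $x=dt/4$,
\begin{equation}\label{eq:integral}
\E\,\frac{(1+\sqrt d\rho)^{ps}}{(1-\rho^2)^s}\le2\int_0^\infty(1+2\sqrt x)^{ps}e^{-x}\,\de x\le2\,(3\sqrt{ps})^{ps}.
\end{equation}
The last step is Minkowski's inequality, since under $e^{-x}\de x$ we have $\|\sqrt x\|_{L^k}\le\|\sqrt x\|_{L^{2k}}=(k!)^{1/2k}\le\sqrt k$. By Jensen's inequality, Steps 2 and 3 give
\[
\E|K(z_1)|^s\le\big(4\Lambda(9ps)^{p/2}/\sM_\star\big)^s .
\]
Inserting this and $\binom ms\le(em/s)^s$ into \eqref{eq:samplewise} proves \eqref{eq:ldp}.

For the final claim take $D=\lceil\log^2d\rceil$, so that $s^{p/2-1}=O((\log d)^{p-1})$ for $s\le D$. Along any subsequence with $m\le\sM_\star(\log d)^{-p}$, each bracket in \eqref{eq:ldp} is $O(1/\log d)$. Thus $\|\cR_{\le D}\|^2=1+o(1)$ there. \qed

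\begin{remark}[The constant]
The detailed bound \cite[Theorem 5]{JKMS25} has $e(p+1)$ in place of $C_p\Lambda$. This plays no role in their Theorem 1, but it also follows here, for $D\le cd$ with $c=c(p,\Lambda)$. Since $\E\rho^{2x}=\Gamma(x+1)\Gamma(d/2)/\Gamma(x+d/2)$, the function $\log\E\rho^{2x}-x\log x$ vanishes at $0$ and has second derivative at most $\sum_{j\ge1}(x+j)^{-2}-1/x<0$. Concavity and Lemma~\ref{lem:cov} give, for $s\ge2$,
\[
\|\rho^\ell\|_{L^s}\le(s/2)^{\ell/2}\|\rho^\ell\|_{L^2}\le s^{\ell/2}/\sqrt{n_\ell}.
\]
So each degree $\ell\le p$ contributes at most $s^{p/2}/\sM_\star$ to $\|K\|_{L^s}$. By the computation in \eqref{eq:integral}, the other degrees together contribute at most $\|\rho^{p+1}/(1-\rho)\|_{L^s}\le4(4(p+1)s/d)^{(p+1)/2}\le s^{p/2}/\sM_\star$ when $s\le cd$. The term $s=1$ of \eqref{eq:samplewise} is zero.
\end{remark}

\section{Mean and online estimators}\label{app:online}

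Fix $\eps\le1/4$. From now on $C$ depends only on $(\ell,\eps)$, and $d\ge C$. It suffices to prove Theorem~\ref{thm:upper} with $1-O_\ell(\eps)$ in place of $1-\eps$. For a unit vector $\bu$, write
\[
\tan(\bv,\bu)=\|\bv-\ip\bu\bv\bu\|\,/\,|\ip\bu\bv|,
\]
with value $\infty$ if $\ip\bu\bv=0$. If $\bg$ is a uniform unit vector in $\CC^N$ with $N\ge2$, then $|\ip\bu\bg|^2$ has density $(N-1)(1-t)^{N-2}\le N$. Therefore
\begin{equation}\label{eq:start}
\P\big(|\ip\bu\bg|^2<t/N\big)\le t\qquad(t>0).
\end{equation}

\subsection{Steps common to all estimators}\label{app:common}

\paragraph*{Two moments.}
If $d$ is odd, the omitted coordinate of $\bw_*$ has mean square $1/d$. So for either parity, $\|\bze(\bw_*)\|^2\ge1-\eps^2$ with probability at least $1-\eps$. Fix a permutation with this property and put $\bu=\bze(\bw_*)/\|\bze(\bw_*)\|$. As a real vector, $\bu$ is within $2\eps$ of $\bw_*$. For $h\in V_\ell$, equation \eqref{eq:master} reads
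\begin{equation}\label{eq:mean}
\E_{\P_{\bw_*}}[\cT_\ell(y,r)h(\bz)]=\beta_\ell\,h(\bw_*)/\sqrt{n_\ell}.
\end{equation}
Apply this to the entries of $\bze(\bz)^{\otimes\ell}$, and use Lemma~\ref{lem:cov}. With $\sigma=2^\ell\sigma_\ell$, the tensor
\begin{equation}\label{eq:two}
\bX=\frac{\sqrt{n_\ell}\,\cT_\ell(y,r)}{\beta_\ell\|\bze(\bw_*)\|^\ell}\,\bze(\bz)^{\otimes\ell}
\quad\text{satisfies}\quad
\E\bX=\bu^{\otimes\ell},\qquad \E|\ip\bF\bX|^2\le\sigma^2\|\bF\|^2 .
\end{equation}
The estimators are invariant under scaling, so we may analyze them with this normalization.

\paragraph*{The phase.}
We claim that it is enough to find a unit vector $\bv$ with $\tan(\bv,\bu)\le\eps$. Take $J=\lceil\pi/\eps\rceil$. Then one of the $J$ candidates is within $4\eps$ of $\bw_*$. By \eqref{eq:mean}, the score of a candidate $\bw$ on $k$ samples, divided by $k\beta_\ell$, has mean $P_\ell(\ip\bw{\bw_*})$ and variance at most $\sigma_\ell^2/k$. For $k=\lceil J\sigma_\ell^2/\eps^3\rceil$, all these scores are within $\eps$ of their means with probability at least $1-\eps$. Moreover, Lemma~\ref{lem:laplace} gives
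\[
|P_\ell(t)-t^\ell|\le\ell\,\E\big[|z_2|\,\big|\,z_1=t\big]\le\ell/\sqrt{d-1}\le\eps .
\]
So the best candidate satisfies $\ip{\hat\bw}{\bw_*}^\ell\ge1-O_\ell(\eps)$, which proves the claim. This step uses at most $C\sigma_\ell^2$ samples and $C\sigma_\ell^2d$ operations.

\subsection{Proof of Theorem \ref{thm:upper}(a)--(c)}

\begin{lemma}\label{lem:step}
Let $\bv\in\CC^{d'}$ be random, with $\E|\ip\ba{\bv-\bu}|^2\le\alpha\|\ba\|^2$ for all $\ba$. Then for every $\theta>0$, we have $\P(\tan(\bv,\bu)>\theta)\le4\alpha(1+d/\theta^2)$.
\end{lemma}

\begin{proof}
If $|\ip\bu{\bv-\bu}|\le1/2$ and $\|\bv-\bu\|\le\theta/2$, then $\tan(\bv,\bu)\le\theta$. The two quantities have second moments at most $\alpha$ and $\alpha d$. Apply Markov's inequality to each.
\end{proof}

By \eqref{eq:two}, the lemma applies to \eqref{alg:mean} on $k$ samples with $\alpha=4\sigma_1^2/k$. With probability $1-\eps$, a batch of size $C\sigma_1^2d$ gives $\tan(\bv,\bu)\le\eps$, which proves (a). Likewise, a batch of size $C\sigma_1^2\sqrt d$ gives $\tan(\bv,\bu)\le d^{1/4}$.

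Now let $\ell\ge3$, and let $\bv$ be a unit vector with $\tan(\bv,\bu)\le\theta$, where $\eps\le\theta\le\sqrt{d/\eps}$. The update \eqref{alg:power} on $k$ fresh samples produces the vector $\bv'$ with
\[
\ip\ba{\bv'}=\frac1k\sum_{i\le k}\ip{\ba\otimes\bv^{\otimes(\ell-1)}}{\bX_i}\qquad\text{for all }\ba .
\]
Its mean is $\ip\bv\bu^{\ell-1}\bu$. After dividing by $\ip\bv\bu^{\ell-1}$, Lemma~\ref{lem:step} applies with $\alpha=\sigma^2(1+\theta^2)^{\ell-1}/k$. In the stated range of $\theta$ it gives
\[
\P\big(\tan(\bv',\bu)>\theta/2\big)\le C\sigma^2d\,\theta^{2\ell-4}/k .
\]
Start from a bound $\theta_0\in[1,\sqrt{d/\eps}]$. At step $t=0,1,\dots$, use $\theta=2^{-t}\theta_0$ and $k=\lceil2^{-t}k_0\rceil$, stopping once $\theta\le\eps$. Since $2\ell-4\ge2$, the failure probabilities decrease geometrically. Their sum is at most $\eps$ for $k_0=C\sigma^2d\,\theta_0^{2\ell-4}$. In total we use $O(k_0)$ samples, at $O_\ell(d)$ operations each.

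By \eqref{eq:start}, a random start allows $\theta_0=\sqrt{d/\eps}$ with probability $1-\eps$, which gives (b). Starting from \eqref{alg:mean} allows $\theta_0=d^{1/4}$, which gives (c). \qed

\section{Tensor unfolding}\label{app:unfold}

\begin{proposition}\label{prop:power}
Let $2\le N_1\le N_2$, and let $\bZ\in\CC^{N_1\times N_2}$ be a random matrix of rank at most one. Suppose that $\E\bZ=\ba\bb^*$ for unit vectors $\ba,\bb$, and that $\E|\ip\bF\bZ|^2\le\sigma^2\|\bF\|^2$ for all $\bF$. Let $\bA,\bB$ be independent averages of $m$ independent copies of $\bZ$, and let $\bg$ be an independent uniform unit vector in $\CC^{N_1}$. Let $\eta>0$ be smaller than a suitable absolute constant. If
\[
m\ge\sigma^2\sqrt{N_1N_2}/\eta\qquad\text{and}\qquad L\ge2\log_2(N_1/\eta),
\]
then $\tan((\bA\bB^*)^L\bg,\ba)=O(\eta^{1/4})$ with probability $1-O(\eta^{1/4})$. The implied constants are absolute.
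\end{proposition}

\subsection{Proof of Theorem \ref{thm:upper}(d)}

By \eqref{eq:two}, the proposition applies to the unfolding of $\bX$, with $\ba=\bu^{\otimes\ell_1}$, $\bb=\bar\bu^{\otimes\ell_2}$ and $N_1N_2\le d^\ell$. So with $C\sigma_\ell^2d^{\ell/2}$ samples, the vector \eqref{alg:unfold} has tangent at most $\eps^2$ with $\bu^{\otimes\ell_1}$, with probability $1-\eps$. Normalize it and reshape it. The components of its columns orthogonal to $\bu$ then have total squared norm at most $\eps^4$. This total is the expected squared sine of the angle between $\bu$ and the sampled column $\bv$. By Markov's inequality, $\tan(\bv,\bu)\le\eps$ with probability $1-O(\eps)$, and Appendix~\ref{app:common} applies.

We multiply by $\bA$ and $\bB^*$ one rank-one summand at a time. Each product costs $O_\ell(md^{\ell_2})$ operations, which gives the runtime. \qed

\subsection{Proof of Proposition \ref{prop:power}}

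After unitary changes of bases, $\ba=\be_1$ and $\bb=\be_1$. Put $\bE=\be_1\be_1^*$, $\bM=\bA\bB^*$ and $\alpha=\sigma^2/m$, so that $N_1\alpha\le\sqrt{N_1N_2}\,\alpha\le\eta$. For index sets $I,J$ of size $k\ge1$, let $A_{IJ}$ denote the corresponding minor of $\bA$, and similarly for other matrices. Define
\[
\gamma_{IJ}=k!\,\alpha^k+(k-1)!\,\alpha^{k-1}\mathbf 1\{1\in I\cap J\}.
\]

\begin{lemma}[Second moments of minors]\label{lem:minors}
If $f(\bA)=\sum_{|I|=|J|=k}c_{IJ}A_{IJ}$, then $\E|f(\bA)|^2\le\sum\gamma_{IJ}|c_{IJ}|^2$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the $k$-th derivative of $f$, a symmetric $k$-linear form. Each summand $\bZ_i$ of $m\bA$ has rank at most one, so $f(\sum_it_i\bZ_i)$ is affine in each $t_i$. It is also homogeneous of degree $k$. Hence $m^kf(\bA)=\sum_{|S|=k}\Phi(\bZ_S)$, where $S\subseteq[m]$ and $\bZ_S=(\bZ_i)_{i\in S}$. Substitute $\bZ_i=\bE+\bW_i$. Terms containing $\bE$ twice vanish, since $f$ is affine in the $(1,1)$ entry. Thus
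\[
m^kf(\bA)=\sum_{|S|=k}\Phi(\bW_S)+(m-k+1)\sum_{|S|=k-1}\Phi(\bE,\bW_S).
\]
The $\bW_i$ are independent and centered, so all these terms are orthogonal. For a $j$-linear form $\Psi$, applying the variance bound to one argument at a time gives $\E|\Psi(\bW_1,\dots,\bW_j)|^2\le\sigma^{2j}\|\Psi\|^2$.

A minor has $k!$ monomials, distinct minors share none, and each monomial gives $k!$ entries of $\Phi$. The same count applies to $\partial f/\partial A_{11}$, with $k-1$ in place of $k$. Therefore
\[
\|\Phi\|^2=(k!)^2\sum_{I,J}|c_{IJ}|^2,\qquad
\|\Phi(\bE,\cdot)\|^2=((k-1)!)^2\sum_{1\in I\cap J}|c_{IJ}|^2 .
\]
The lemma follows from $\binom mj\le m^j/j!$.
\end{proof}

\noindent\textbf{Step 1: The determinant and the adjugate.}
Write
\[
\Delta(t)=\det(\bI-t\bM)=1+\sum_{k\ge1}(-t)^k\Delta_k,\qquad
\bG(t)=\operatorname{adj}(\bI-t\bM)=\bI+\sum_{k\ge1}t^k\bG_k .
\]
Here $\Delta_k$ is the sum of the principal minors of $\bM$ of size $k$, and $\partial\Delta/\partial M_{ji}=-t\,\bG(t)_{ij}$. The Cauchy--Binet formula then gives
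\[
\Delta_k=\sum_{|I|=|J|=k}A_{IJ}\overline{B_{IJ}},\qquad
(\bG_k)_{ij}=\sum_{\substack{|U|=k+1\\ U\ni i,j}}\ \sum_{|J|=k}\pm A_{U\setminus j,J}\,\overline{B_{U\setminus i,J}} .
\]
Apply Lemma~\ref{lem:minors} to $\bA$ given $\bB$, and then to each minor of $\bB$. The second moment of either sum is at most the same sum, without signs, with every minor replaced by its $\gamma$. By Cauchy--Schwarz,
\begin{equation}\label{eq:coef}
\max\big\{\E|\Delta_k|^2,\ \E|(\bG_k)_{ij}|^2\big\}\le\sum_{I,J}\gamma_{IJ}^2
\le2(N_1N_2\alpha^2)^k+2(N_1N_2\alpha^2)^{k-1}\le4\eta^{2k-2}.
\end{equation}
The first column of $\bG_k$ is smaller, because $\gamma_{U\setminus1,J}=k!\,\alpha^k$. There are at most $N_1^k/k!$ choices of $U\ni1$, and $k+1$ choices of $i\in U$. Hence
\begin{equation}\label{eq:column}
\E\|\bG_k\be_1\|^2\le(k+1)(N_1\alpha)^k\big[(N_2\alpha)^k+(N_2\alpha)^{k-1}\big]\le2(k+1)\eta^{2k-1}.
\end{equation}
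Finally, expanding $\Delta_1=\ip\bB\bA$ around $\bA=\bB=\bE$ gives $\E|\Delta_1-1|^2\le2\alpha+N_1N_2\alpha^2\le3\eta$.

For $\eta\le1/8$, this bound together with \eqref{eq:coef} and \eqref{eq:column} yields
\[
\E\Big[4|\Delta_1-1|+\sum_{k\ge2}4^k|\Delta_k|+\sum_{k\ge1}4^k\|\bG_k\be_1\|\Big]=O(\sqrt\eta),\qquad
\E\Big[\|\bI\|+\sum_{k\ge1}4^k\|\bG_k\|\Big]=O(N_1).
\]
By Markov's inequality, with probability $1-O(\eta^{1/4})$ we have, for all $|t|\le4$,
\begin{equation}\label{eq:event}
|\Delta(t)-(1-t)|\le\eta^{1/4},\qquad
\|\bG(t)\be_1-\be_1\|\le\eta^{1/4},\qquad
\|\bG(t)\|\le N_1\eta^{-1/4}.
\end{equation}

\noindent\textbf{Step 2: Powers of $\bM$.}
Assume \eqref{eq:event}. By Rouch\'e's theorem, $\Delta$ has exactly one zero $t_0$ in $|t|\le4$, counted with multiplicity. It satisfies $|t_0-1|\le\eta^{1/4}$, so $|t_0|\le2$. Thus $1/t_0$ is a simple eigenvalue of $\bM$. Its eigenvector is $\bG(t_0)\be_1$, since $(\bI-t_0\bM)\bG(t_0)=0$.

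Let $\bP$ be the corresponding rank-one spectral projection. The function $(\bI-t\bM)^{-1}=\bG(t)/\Delta(t)$ has Taylor coefficients $\bM^k$ at $0$, and principal part $\bP/(1-t/t_0)$ at $t_0$. The residue theorem gives
\[
\bM^L-t_0^{-L}\bP=\frac1{2\pi\ii}\oint_{|t|=4}\frac{\bG(t)}{\Delta(t)}\,\frac{\de t}{t^{L+1}} .
\]
On the contour $|\Delta|\ge2$. By the choice of $L$,
\[
\|t_0^L\bM^L-\bP\|\le2^{-L}N_1\eta^{-1/4}\le\eta\sqrt{\eta/N_1}.
\]
A nonzero projection has norm at least $1$, so \eqref{eq:start} gives $\|\bP\bg\|\ge\sqrt{\eta/N_1}$ with probability at least $1-\eta$. In that case $\|t_0^L\bM^L\bg-\bP\bg\|\le\eta\|\bP\bg\|$. Since $\bP\bg$ is a multiple of $\bG(t_0)\be_1$, some multiple of $\bM^L\bg$ lies within $\eta^{1/4}+2\eta$ of $\be_1$. \qed

\end{document}
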